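# Ranking Overlapping Pathways under Shrinkage Priors Can Be as Hard as Learning Parity with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Bayesian variable selection methods let the shrinkage of a gene depend on weights attached to the pathways that contain it. We show that the resulting posterior can be intractable even when the data are drawn from the model itself. For the hierarchy of Rockova and Lesaffre, with any fixed hyperparameters and any of its four link functions, we construct a design and pathways of bounded size such that the posterior orders almost all designated pairs of pathways correctly. If learning parity with noise is hard, no polynomial-time procedure orders them better than a coin. For the inverse link, an exponential hardness assumption for sparse parities gives an exponential lower bound, with a square design of bounded condition number. We also identify the exception. Suppose that effects are normal with variances that add over pathways, the weights are gamma distributed, the pathways have bounded size, and the intercept and noise level are known. Then, for every design, polynomials of constant degree approximate the posterior probabilities on average over the pairs. Within a family containing the usual continuous shrinkage priors and the four links, this is the only tractable model under the parity assumption.

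**Keywords:** Average-case complexity, Bayesian shrinkage, normal-exponential-gamma prior, overlapping groups, statistical-computational gap

## 1 Introduction

Genomic predictors come with annotations, and much of modern variable selection is concerned with using them. A common strategy is to learn from the data how strongly each annotation should affect the penalties (Velten and Huber 2018; Tay et al. 2020; van de Wiel and van Wieringen 2024). Pathway membership is the standard example. A gene usually belongs to several pathways, so the method has to decide how their influences combine.

Rockova and Lesaffre (2014) give each pathway a weight, add the weights over the pathways of a gene, and pass the sum through a link function. The result sets the scale of a normal-exponential-gamma (NEG) prior. Pathways are then selected by their weights, and genes within the selected pathways. The authors give up the full posterior for the speed of an EM algorithm, and they note that the algorithm may miss the global mode. This raises a question about the model rather than the algorithm. When the model is correct and the posterior knows which pathways matter, can some efficient method find out?

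Earlier hardness results do not settle this. Those of Cooper (1990) and Sontag and Roy (2011) use observations chosen by an adversary. For sparse regression, Zhang et al. (2014) use worst-case coefficients, and Gupte et al. (2024) use discrete coefficients with designs derived from lattices. Gupta et al. (2024) prove cryptographic hardness on typical data, but for a prior built for that purpose. Randomness in the coefficients can also remove difficulties: Chandrasekaran et al. (2025) obtain efficient sparse prediction for essentially every design when the support is random. Efficient posterior sampling is known under conditions on the design (Yang et al. 2016; Montanari and Wu 2024).

We show that the answer is no, for the published prior with any fixed hyperparameters. Three results support this.

1. Assume that learning parity with noise is hard. There are instances with three pathways per gene and boundedly many genes per pathway on which the posterior ranks pairs of pathways almost perfectly, while polynomial-time procedures are at chance (Theorem 5.1). The design has repeated columns.
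2. For the NEG prior with the inverse link, and under an exponential assumption on sparse parities, exponential time is needed even for an invertible design of bounded condition number (Theorem 5.2). That theorem also gives an unconditional lower bound for the design with repeated columns.
3. For normal effects with additive gamma variances, known intercept and noise level, and bounded pathways, polynomial time suffices to come within any fixed margin of the Bayes accuracy. This holds for every design and every pattern of overlap (Theorem 6.1).

Together they classify a family of hierarchies that includes the NEG, horseshoe, Laplace and normal-gamma priors under four links (Corollary 6.1).

The hardness comes from one observation. A sum of four gene effects can carry information about the parity of three pathway comparisons and none about any two of them. Parities have been hidden in latent variable models before, to show that their parameters are hard to learn (Mossel and Roch 2006; Bresler et al. 2019). We protect the parities by redundancy in the manner of von Neumann (1956), and we simulate observations by a device related to the rejection kernels of Brennan et al. (2018). The positive result uses the Lévy structure of shrinkage priors (Polson and Scott 2012), the interpolation method of Barvinok (2016), and a chain rule argument related to that of Montanari (2008). Koehler and Wu (2025) give other complex-analytic results on polynomial approximation.

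Section 2 describes the models and Section 3 the computational task. Section 4 turns parity checks into pathways. Section 5 proves the lower bounds, Section 6 treats the additive model, and Section 7 discusses the scope of the results.

## 2 Model Formulation

Let $X$ be an $n\times p$ design and let $Z$ be the $p\times q$ binary matrix of pathway memberships. We consider the hierarchy

$$
\begin{aligned}
Y\mid\beta,\sigma&\sim \mathrm N_n(X\beta,\sigma^2 I_n),\\
\beta_j\mid W_j,b,\sigma&\overset{\text{ind}}\sim \mathrm N\big(0,\sigma^2v(u_j)W_j\big),\qquad u_j=b_0+\sum_{k=1}^q Z_{jk}b_k .
\end{aligned}\tag{1}
$$

The $W_j$ are independent copies of a positive variable $W$. The weights $b_1,\dots,b_q$ are independent draws from a continuous distribution on $(0,\infty)$. The pair $(b_0,\sigma)$ has any distribution on $(0,\infty)^2$, possibly a point mass. These three groups of variables are independent. The function $v$ is positive and smooth. None of these ingredients changes with the dimensions.

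The model of Rockova and Lesaffre (2014) with shape $a$ and link $h$ has $\mathsf P(W>w)=(1+w)^{-a}$ and $v=1/h$. Their inverse, identity, exponential and inverse exponential links correspond to

$$v(u)=u,\qquad 1/u,\qquad e^{-u},\qquad e^{u}.\tag{2}$$

Write $\psi(x)=-\log \mathsf Ee^{-xW}$, so that $\mathsf E(e^{it\beta_j}\mid b,\sigma)=\exp\{-\psi(\sigma^2t^2v(u_j)/2)\}$.

**Definition 2.1.** *The model is* additive *if $v(u)=u$ and $W$ is constant. It is* curved *if for every compact interval $I\subset(0,\infty)$ there is $t>0$ such that*

$$\frac{\partial^3}{\partial u^3}\,\psi\big(\sigma^2t^2v(u)/2\big)\ne0\qquad\text{for all }u,\sigma\in I .$$

**Lemma 2.1.** *Let $W$ be infinitely divisible, let $\psi$ be regularly varying at zero with index $\rho>0$, and let $v$ be one of the functions in (2). Then the model is additive or curved.*

*Proof.* We have $\psi(x)=cx+\int(1-e^{-xw})\Lambda(dw)$ for a Lévy measure $\Lambda$. Thus $\psi'''>0$ unless $W$ is constant, which settles $v(u)=u$.

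As $x\to0$, the Bernstein functions $y\mapsto\psi(xy)/\psi(x)$ converge pointwise to $y^\rho$. They therefore converge locally uniformly with all derivatives (Schilling et al. 2012, Chapter 3). Hence $\partial_u^3\psi(x\sigma^2v(u))/\psi(x)\to\sigma^{2\rho}(v^\rho)'''(u)$ uniformly on $I^2$. For the other three functions in (2) this limit has no zero. ∎

**Remark 2.1.** *The lemma covers the NEG prior, with $\rho=\min(a,1)$, and the horseshoe, with $\rho=1/2$. In both cases $W$ has a completely monotone density and so is infinitely divisible (Steutel and van Harn 2004). It also covers the Laplace, normal-gamma and normal priors, with $\rho=1$. In particular, the model of Rockova and Lesaffre is curved for all four links and all hyperparameters.*

## 3 The Ranking Problem

We ask for much less than the posterior. Let $q=2Q$ and list the pathways in pairs $(i,0),(i,1)$. Put

$$s_i=\mathrm I\,(b_{i,0}<b_{i,1}),\qquad i=1,\dots,Q .$$

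A procedure sees $(X,Z,Y)$, knows the prior, and guesses the bits $s_i$. Its *accuracy* is the expected fraction of correct guesses when the parameters and the data are drawn from (1). If $Z$ is random, we average over it as well. The *Bayes accuracy* is the largest accuracy of any procedure.

Our lower bounds use one family of designs. Let $H$ be a $4\times4$ Hadamard matrix with first row $(1,1,1,1)$, and set

$$X_\delta=I_{p/4}\otimes\big[\mathrm{diag}(1,\delta,\delta,\delta)H\big],\qquad 0\le\delta\le1 .$$

For $\delta>0$ this is a square matrix with condition number $1/\delta$. The genes form equicorrelated blocks of four. Given $(b,\sigma)$, the posterior factorizes over these blocks, so all the difficulty comes from the pathway layer.

Running times count arithmetic operations and draws from the fixed priors. As is customary in reductions for continuous problems, we ignore rounding. Bits are added modulo 2, and an *$\eta$-noisy* copy of a bit is flipped independently with probability $\eta$. We use two assumptions.

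**(LPN)** Fix any $\eta\in(0,1/2)$ and let $x\in\mathbb F_2^r$ be uniform. Given polynomially many uniform vectors $a$ with $\eta$-noisy copies of $\langle a,x\rangle$, a randomized polynomial-time algorithm finds $x$ with probability $o(1)$.

**(XOR)** For all fixed $D$, $\eta\in(0,1/4)$ and $\varepsilon>0$ there is $c>0$ with the following property. Let $s\in\mathbb F_2^r$ be uniform. Given $Dr$ independent uniform triples of distinct indices with $\eta$-noisy copies of $s_i+s_j+s_k$, a randomized algorithm running in time $2^{cr}$ finds $\hat s$ with $\mathrm{cor}(\hat s,s)\ge\varepsilon$ with probability $o(1)$. Here $\mathrm{cor}(\hat s,s)=r^{-1}\sum_i(-1)^{\hat s_i+s_i}$.

The first is the standard assumption that learning parity with noise is hard (Blum et al. 1993). The second is an exponential-time form of assumptions of Feige (2002) and Alekhnovich (2003). It is supported by the sum-of-squares lower bounds of Grigoriev (2001) and Schoenebeck (2008).

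## 4 Parity Checks as Pathways

A *check* is a triple $c=(i,j,k)$ of distinct indices in $\{1,\dots,Q\}$, and its parity is $s_c=s_i+s_j+s_k$. Given a list of checks and an integer $N$, we construct $Z$ as follows.

For every check and each $e\in\{0,1\}$, create $N$ blocks of four new genes. Label the genes of a block by the four words $\omega\in\{0,1\}^3$ with $\omega_1+\omega_2+\omega_3=e$. Gene $\omega$ belongs to the pathways $(i,\omega_1)$, $(j,\omega_2)$ and $(k,\omega_3)$.

Every gene lies in three pathways. If each index occurs in at most $\Delta$ checks, every pathway has at most $4N\Delta$ genes. Let $Y_c=(Y_c^0,Y_c^1)$ denote the $8N$ observations of a check, divided into two halves according to $e$.

Let $M$ consist of $b_0$, $\sigma$ and the unordered pairs $\{b_{i,0},b_{i,1}\}$. By exchangeability, $s$ is uniform and independent of $M$. Given $(M,s)$, the vectors $Y_c$ are independent.

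### 4.1 What a Check Reveals

**Lemma 4.1.** *(a) For $\delta=0$, the law of $Y_c$ given $(M,s)$ depends on $s$ only through $s_c$. Changing $s_c$ exchanges the laws of the two halves.*

*(b) Suppose the model is curved, and let $\theta>0$. There are sets of* regular *values of $(b_0,\sigma)$ and of an unordered pair, each of probability at least $1-\theta$, an integer $N$, and an estimator of $s_c$ based on $Y_c$, with the following property. For every $\delta$, its error probability given $(M,s)$ is at most $\theta$ whenever $(b_0,\sigma)$ and the three pairs are regular.*

*Proof.* (a) Let $M_{i,0}>M_{i,1}$ be the ordered pair, so that $b_{i,e}=M_{i,e+s_i}$. The four values $u_\omega$ in a block of type $e$ are

$$b_0+M_{i,\omega_1'}+M_{j,\omega_2'}+M_{k,\omega_3'},\qquad \omega_1'+\omega_2'+\omega_3'=e+s_c .$$

The first observation of the block is the sum of its four effects plus noise. Its law does not depend on their order. The other three observations are pure noise.

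(b) Call $(b_0,\sigma)$ regular if both entries lie in $[1/K,K]$. Call a pair regular if both entries lie in this interval and differ by at least $1/K$. Take $K$ large, and take $t$ from Definition 2.1 with $I=[1/K,4K]$. Put $g(u)=\psi(\sigma^2t^2v(u)/2)$. The first observation $y$ of a block of type $e$ satisfies

$$\mathsf E(\cos ty\mid b,\sigma)=\exp\Big\{-\sigma^2t^2/2-\sum_{\omega_1+\omega_2+\omega_3=e}g(u_\omega)\Big\}.\tag{3}$$

The sums for $e=0$ and $e=1$ differ by a third difference of $g$. For some $\bar u\in I$,

$$\sum_{\omega\in\{0,1\}^3}(-1)^{\omega_1+\omega_2+\omega_3}g(u_\omega)=(b_{i,0}-b_{i,1})(b_{j,0}-b_{j,1})(b_{k,0}-b_{k,1})\,g'''(\bar u).$$

The sign of $g'''$ is constant for $u,\sigma\in I$. So the order of the two means in (3) determines $s_c$. By compactness, their difference is bounded away from zero on the regular values. Compare the two sample means of $\cos ty$, and choose $N$ by Hoeffding's inequality. ∎

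### 4.2 Simulating a Check

The next lemma goes in the other direction. It produces data from a noisy parity.

**Lemma 4.2.** *Fix $N$ and $\kappa\in(0,1)$. There are $\eta\in(0,1/4)$ and $\delta_0>0$ such that, for $\delta\le\delta_0$ and given $M$, the vector $Y_c$ can be generated as follows. Using only $M$ and fresh randomness, the check is declared* exceptional*, with unconditional probability at most $2\kappa$. If it is not exceptional, only an $\eta$-noisy copy of $s_c$ is needed. If it is exceptional, its three bits are needed, or only $s_c$ when $\delta=0$.*

*The procedure takes polynomial time for any inverse polynomial error in total variation. For the NEG prior with $v(u)=u$, the constant $\eta$ does not depend on $\kappa$.*

*Proof.* Let $f_0,f_1$ be the conditional densities of $Y_c$ for $\delta=0$ and $s_c=0,1$. Let $f_s^\delta$ be the density for general $\delta$. These are mixtures of normal densities with covariance at least $\sigma^2I$. They are positive, and continuous in the data, in $\delta$ and in the eight relevant entries of $M$.

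Let $\mathcal K$ be the event that these entries lie in $[1/K',K']$ and that all observations lie in $[-K',K']$. It is invariant under exchange of the halves. For large $K'$ it has probability at least $1-\kappa$ when $\delta=0$. By compactness we can choose $\eta$ and $\delta_0$ so that, on $\mathcal K$,

$$\varrho:=\frac{f_1}{f_0+f_1}\in[\eta,1-\eta],\qquad f_s^\delta\ge(1-\kappa)f_{s_c}.$$

Draw $y$ from $(f_0+f_1)/2$. Declare the check exceptional if $\mathcal K$ fails or if an independent coin with probability $\kappa$ lands heads.

In the ordinary case, flip the noisy copy of $s_c$ once more, with probability $(\varrho(y)-\eta)/(1-2\eta)$. The result differs from $s_c$ with probability $\varrho(y)$. Output $y$ if the result is 0, and exchange the halves of $y$ if it is 1. By Lemma 4.1(a), this case contributes the subprobability density $(1-\kappa)\mathrm I_{\mathcal K}f_{s_c}$.

In the exceptional case, sample from the normalized remainder $f_s^\delta-(1-\kappa)\mathrm I_{\mathcal K}f_{s_c}$ by rejection from $f_s^\delta$. The acceptance rate is at least $\kappa$. The two cases together give $f_s^\delta$.

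Densities are evaluated only on $\mathcal K$. There they are expectations of bounded variables and are bounded away from zero, so Monte Carlo integration gives inverse polynomial accuracy. For the last assertion, Appendix A shows that $f_1/f_0$ is bounded above and below everywhere, by constants depending only on $a$ and $N$. ∎

## 5 Hardness of Pathway Ranking

### 5.1 A Reduction from Learning Parity with Noise

**Theorem 5.1.** *Let the model be curved, assume (LPN), and fix $\varepsilon>0$. There are a constant $m$ and a sequence of random matrices $Z$ of growing size, generated in polynomial time, with three pathways per gene and at most $m$ genes per pathway, such that for the design $X_0$:*

*(a) the Bayes accuracy is eventually at least $1-\varepsilon$;*

*(b) every randomized polynomial-time procedure has accuracy at most $1/2+o(1)$.*

*Proof.* **Construction.** Draw a uniform binary matrix $G$ with $20r$ rows $G_l$ and $2r$ columns. With probability $1-o(1)$, every row has at least two ones, and $Gx$ has at least $5r$ ones for every $x\ne0$. The second claim follows from the union bound $2^{2r}e^{-20r/8}\to0$. We disregard the complementary event.

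We form a linear circuit on $2r$ wires. Its nodes are called *clouds*, and each cloud $A$ carries a linear form $\ell_A$ on $\mathbb F_2^{2r}$. Initially wire $j$ holds a cloud carrying $x_j$. Suppose that two wires hold clouds $A$ and $B$. A *gate* creates clouds $C$ and $A'$ through the two relations

$$\ell_A+\ell_B+\ell_C=0,\qquad \ell_B+\ell_C+\ell_{A'}=0 .$$

Then $A'$ replaces $A$ and $C$ replaces $B$. This adds the first wire to the second. Each cloud occurs in at most four relations. Every assignment of bits to the clouds that satisfies the relations equals $(\ell_A(x))_A$ for some $x$.

For each row $G_l$, use gates to produce a new cloud carrying $\langle G_l,x\rangle$, and then repeat those gates to restore the wires. This takes $O(r^2)$ gates in all. Finally, add wire 1 to wire 2 a further $r^3$ times. The resulting *padding* clouds make up a fraction $1-o(1)$ of all clouds. Their forms are nonzero and do not depend on $G$.

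Each cloud consists of $r^2$ pathway pairs, indexed by the vertices of an 8-regular expander. Such graphs are explicit, and every set of at most half their vertices has edge boundary at least a constant times its size (Gabber and Galil 1981). For a relation among $A,B,C$, include the check $(A_w,B_w,C_w)$ for each vertex $w$. For each directed edge $(w,w')$, include also

$$(A_{w'},B_w,C_w),\qquad(A_w,B_{w'},C_w),\qquad(A_w,B_w,C_{w'}).$$

For each row $G_l$, add one *output check*, on three distinct indices chosen at random from the cloud produced for that row. Every index occurs in at most 101 checks. Define $Z$ as in Section 4, with $N$ from Lemma 4.1(b) for a small $\theta$.

**Part (a).** Implied constants below are absolute. Estimate every parity as in Lemma 4.1(b), and suppose that $(b_0,\sigma)$ is regular. The pairs are independently regular, and the estimates are conditionally independent. By Hoeffding's inequality and a union bound, with probability $1-o(1)$ there are $O(\theta r^2)$ wrong estimates in every relation.

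Ignoring the output checks, choose an assignment $\hat s$ that meets this bound on disagreements in every relation. One exists, namely $s$. Then $d=\hat s+s$ has odd parity on $O(\theta r^2)$ checks of each relation.

If $d$ has even parity on both $(A_w,B_w,C_w)$ and $(A_{w'},B_w,C_w)$, then it agrees at $A_w$ and $A_{w'}$. By expansion, $d$ is constant on each cloud outside a fraction $O(\theta)$. For small $\theta$ the checks $(A_w,B_w,C_w)$ force these constants to satisfy the relations. So they equal $\ell_A(x^*)$ for some $x^*$.

For the $l$-th output check, add its estimated parity to the parity of $\hat s$. Its three indices were chosen independently of $d$. The result therefore equals $\langle G_l,x^*\rangle$ except on an expected fraction $O(\theta)$ of the rows. By Markov's inequality, fewer than one eighth of these values are wrong with probability $1-O(\theta)-o(1)$. The distance property of $G$ then identifies $x^*$. Adding $\ell_A(x^*)$ to $\hat s$ on each cloud $A$ gives accuracy $1-O(\theta)-o(1)$, which proves (a).

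**Part (b).** Suppose a polynomial-time procedure has accuracy at least $1/2+\varepsilon_0$ for infinitely many $r$. Apply Lemma 4.2 with $\kappa=\varepsilon_0/200$, and let $\eta$ be the resulting noise rate. We are given $\eta$-noisy parities of a secret $x'\in\mathbb F_2^r$, and we will predict any chosen coordinate $x'_j$.

Choose a pair $i$ uniformly from the padding clouds, and let $\ell$ be the form of its cloud. Draw $(b_0,\sigma)$ and the unordered pairs of the output checks, and determine the set $\mathcal E$ of exceptional output checks. This can be done before drawing $G$, because the output checks lie in distinct clouds. Markov's inequality gives $\mathsf P(|\mathcal E|>r)\le40\kappa$.

Draw the rows $G_l$, $l\in\mathcal E$, uniformly. If $|\mathcal E|\le r$, then $\ell$ lies in their span with probability at most $2^{-r}$. Outside these two failure events, their common kernel has dimension at least $r$, and $\ell$ does not vanish on it. So we can compute an injective linear map $L$ from $\mathbb F_2^r$ into this kernel with $\ell(Ly)=y_j$ for all $y$.

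Draw $x_0$ uniformly and define, implicitly, $x=x_0+Lx'$. For $l\in\mathcal E$ we know $\langle G_l,x\rangle=\langle G_l,x_0\rangle$. For every other $l$, take a fresh sample vector $a_l$ and draw $G_l$ uniformly subject to $G_lL=a_l$. Adding $\langle G_l,x_0\rangle$ to its label gives an $\eta$-noisy copy of $\langle G_l,x\rangle$. The matrix $G$ is uniform.

Build $Z$ and draw the rest of $M$. Draw uniform bits $t_k$ and define, again implicitly, $s_k=t_k+\ell_A(x)$ for each pair $k$ in cloud $A$. Then $s$ is uniform and independent of $(Z,M)$. The forms cancel in every check belonging to a relation, so we know its parity and can generate its data by Lemma 4.1(a). The parity of the $l$-th output check is a known bit plus $\langle G_l,x\rangle$. We have exactly the information that Lemma 4.2 requires for it.

Run the procedure and output $\hat s_i+t_i+\ell(x_0)$. This equals $x_j'$ if and only if $\hat s_i=s_i$. For every value of $x'$, it is therefore correct with probability at least

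$$1/2+\varepsilon_0-40\kappa-o(1)\ge1/2+\varepsilon_0/2 .$$

Repeating with fresh samples and taking majorities recovers all of $x'$ in polynomial time. This contradicts (LPN). ∎

### 5.2 Exponential and Unconditional Lower Bounds

The design $X_0$ has repeated columns. The next theorem shows that hardness does not require this. It also gives a bound that needs no complexity assumption.

**Theorem 5.2.** *Let the model be curved and fix $\varepsilon\in(0,1/2)$. There are constants $m$ and $c>0$, and random matrices $Z$ of growing size with three pathways per gene and at most $m$ genes per pathway, with the following properties.*

*(a) For every $\delta$, the Bayes accuracy under $X_\delta$ is eventually at least $1-\varepsilon$.*

*(b) Under $X_0$, with probability $1-o(1)$ over $Z$, all but a fraction $o(1)$ of the bits $s_i$ are each independent of every set of at most $cp$ observations.*

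*(c) For the NEG prior with the inverse link, (XOR) implies that there is a fixed $\delta>0$ such that, under $X_\delta$, every procedure running in time $2^{cp}$ eventually has accuracy at most $1/2+\varepsilon$.*

*Proof.* Let $Q=r$ and draw $Dr$ random checks, where $D=\lceil3600/\varepsilon^6\rceil$. Give them $\eta$-noisy labels, for any fixed $\eta\in[0,1/4)$. By Hoeffding's inequality and a union bound over $2^r$ assignments, with probability $1-o(1)$ every $\hat s$ matches a fraction of the labels that is within $\varepsilon^3/50$ of

$$\tfrac12+\tfrac12(1-2\eta)\,\mathrm{cor}(\hat s,s)^3.\tag{4}$$

Discard the checks that contain an index of degree greater than $\Delta$. Their expected fraction is at most $3(1+3D)/\Delta$. Construct $Z$ from the others, so that $p\le8NDr$.

(a) Choose $\Delta$ and $N$ so that the expected fraction of checks that are discarded or wrongly estimated is at most $\varepsilon^4/200$. With probability at least $1-\varepsilon/4$, this fraction is at most $\varepsilon^3/50$. The assignment that best fits the estimates then matches all but a fraction $\varepsilon^3/25$ of the true parities. By (4) with $\eta=0$, its correlation with $s$ is at least $1-\varepsilon$. This proves (a).

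(b) By Lemma 4.1(a), $s_i$ is independent of the data of a set of checks unless some of their parities sum identically to $s_i$. If $l$ checks do so, then one of their $3l$ entries equals $i$ and the others can be matched in equal pairs. There are at most $(3l)^{(3l+1)/2}$ such patterns, each of probability at most $(2/r)^{(3l+1)/2}$. The probability that this happens for some $l\le r/(80D)^2$ is at most

$$\sum_l\Big(\frac{eDr}{l}\Big)^l\Big(\frac{6l}{r}\Big)^{(3l+1)/2}\le\sum_l\Big(40D\sqrt{l/r}\Big)^l\sqrt{6l/r}=O(r^{-1/2}).$$

Markov's inequality gives (b).

(c) Take $\eta$ from the last assertion of Lemma 4.2. Let $c_0$ be the constant in (XOR) for $(D,\eta,\varepsilon/2)$. Choose $\kappa$ with $24\kappa D/\varepsilon\le c_0/3$, and then take $\delta=\delta_0$ from Lemma 4.2. This order of choices is possible because $\eta$ does not depend on $\kappa$.

Suppose that, for infinitely many $r$, a procedure with running time $2^{c_0r/3}$ has accuracy above $1/2+\varepsilon$. Its expected correlation with $s$ exceeds $2\varepsilon$, so the correlation is at least $\varepsilon$ with probability at least $\varepsilon$.

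Given an instance of (XOR), construct $Z$, draw $M$, and apply Lemma 4.2 to each check. With probability at least $1-\varepsilon/4$, the exceptional checks involve at most $24\kappa Dr/\varepsilon\le c_0r/3$ indices. For every assignment of these bits, complete the data and run the procedure. The true assignment produces data from the model. So with probability at least $3\varepsilon/4-o(1)$, one of the outputs has correlation at least $\varepsilon$ with $s$.

Select the output that matches the most labels. By (4), its correlation is at least $(21/25)^{1/3}\varepsilon>\varepsilon/2$. The total time is below $2^{c_0r}$, which contradicts (XOR). Since $p\le8NDr$, parts (b) and (c) hold for a small enough $c$. ∎

**Remark 5.1.** *By part (b), these bits are uncorrelated with every sum of integrable functions of at most $cp$ observations each. When the moments exist, this includes all polynomials in $Y$ of degree at most $cp$.*

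**Remark 5.2.** *The error rate of a posterior draw is at most twice that of the Bayes rule. Take $\varepsilon=1/20$. A sampler whose expected total variation error is at most $1/4$ would then have accuracy at least $0.65$. Under their respective assumptions, Theorem 5.1 excludes such a sampler in polynomial time, and Theorem 5.2(c) excludes it in time $2^{cp}$. The bounds apply equally to rankings obtained from EM, annealing or variational approximations.*

## 6 The Additive Model

In the additive model $g$ is linear, and the third difference in Lemma 4.1 vanishes. The next theorem shows that no other construction with bounded pathways can replace it.

**Theorem 6.1.** *Consider the additive model with known $(b_0,\sigma)$ and gamma weights of shape $\alpha>0$ and rate $\gamma>0$. Fix $m$, $\varepsilon>0$ and a measurable $\phi:(0,\infty)^2\to[0,1]$. There is a degree $d$ such that, for every design $X$ and every $Z$ with at most $m$ genes per pathway, some polynomials $P_i$ of degree at most $d$ satisfy*

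$$\frac1Q\sum_{i=1}^Q\mathsf E\Big(P_i(Y)-\mathsf E[\phi(b_{i,0},b_{i,1})\mid Y]\Big)^2\le\varepsilon .$$

*They can be computed in $(n+p+q)^{O(d)}$ arithmetic operations.*

*Proof.* We may take $W=1$. Then $\beta/\sigma$ is the sum of a normal vector with variance $b_0$ and of independent pathway contributions $\sqrt{b_k}\,g_k$, where $g_k$ is standard normal on the genes of pathway $k$. Pad each $g_k$ to length $m$ and stack the contributions into a vector $\tilde x$. For a known matrix $B$,

$$Y=B\tilde x+\mathrm N(0,\Sigma),\qquad\Sigma=\sigma^2(I+b_0XX').$$

The sufficient statistic $B'\Sigma^{-1}Y$ can be represented as $J\tilde x+J^{1/2}g$, where $J=B'\Sigma^{-1}B$ and $g$ is standard normal. Let $x_i\in\mathbb R^{4m}$ consist of the two contributions of pair $i$ and the corresponding $2m$ coordinates of $g$. The $x_i$ are independent with a common law $\mu$, and the statistic is $Ax$ for some matrix $A$. With $f(x_i)=\mathsf E(\phi\mid x_i)$, our target is $\mathsf E[f(x_i)\mid Ax]$.

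The law $\mu$ has a positive density, finite entropy and an exponential moment. Its characteristic function $\hat\mu$ is positive, and analytic near $\mathbb R^{4m}$. It is also *self-decomposable*: for $0<z<1$ we can write

$$x_i=zx_i'+R_i,\qquad x_i'\sim\mu\text{ independent of }R_i.\tag{5}$$

To see this, represent a contribution as $\sum_l\sqrt{t_l}\,g_l$, where the $t_l$ form a Poisson process of intensity $\alpha e^{-\gamma t}/t$ and the $g_l$ are standard normal. Mark each term independently with probability

$$\pi(t)=1-\exp\{-\gamma t(z^{-2}-1)\}.$$

The unmarked points have intensity $\alpha e^{-\gamma t/z^2}/t$. Their terms sum to $z$ times a copy of the contribution, independently of the marked terms. Write the normal coordinates as $zg'+\sqrt{1-z^2}\,g''$. Let $U_i$ record the marked terms and $g''$. Then $R_i$ is a function of $U_i$, and $U_i$ is independent of $x_i'$.

We now introduce auxiliary noise $\zeta$, independent of everything else. Its coordinates are independent copies of $\lambda\zeta_0$, where $\zeta_0$ has density proportional to $[(w-\sin w)/w^3]^2$. Put

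$$\mathrm{err}(f\mid\mathcal G)^2=\frac1Q\sum_i\big\|f(x_i)-\mathsf E[f(x_i)\mid\mathcal G]\big\|_2^2 .$$

Two facts are proved in the appendices. Both hold uniformly in $Q$ and $A$.

* For all $\lambda,\varepsilon'>0$ there is $d$ such that, for each $i$, a polynomial $P_i$ of degree at most $d$ satisfies
$$\|f(x_i)-P_i(Ax)\|_2\le\|f(x_i)-\mathsf E[f(x_i)\mid A(x+\zeta)]\|_2+\varepsilon'.\tag{6}$$
* For every $\varepsilon'>0$ there is $\lambda>0$ such that
$$\mathrm{err}(f\mid A(x+\zeta))\le\mathrm{err}(f\mid Ax)+\varepsilon'.\tag{7}$$

Since $\mathrm{err}(f\mid Ax)\le1$, Pythagoras' theorem bounds the average in the statement by $4\varepsilon'+4\varepsilon'^2$. The best polynomials of degree $d$ solve normal equations. The entries of these equations are moments, obtained by expanding monomials in the independent blocks and using finitely many constants of the prior. This gives the operation count. ∎

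**Corollary 6.1.** *Assume (LPN). Let $W$ and $v$ be as in Lemma 2.1, let the weights be gamma distributed, and let $(b_0,\sigma)$ be known. The following are equivalent.*

*(i) For every $m$ and $\varepsilon>0$, a polynomial-time procedure comes within $\varepsilon$ of the Bayes accuracy for all $X$ and all $Z$ with at most $m$ genes per pathway.*

*(ii) The model is additive.*

*Proof.* For the additive model, apply Theorem 6.1 to $\phi=\mathrm I(b_{i,0}<b_{i,1})$ with tolerance $\varepsilon^2/4$, and threshold $P_i$ at $1/2$. The loss of accuracy is at most twice the mean absolute error of the $P_i$, hence at most $\varepsilon$. Every other model is curved by Lemma 2.1, and Theorem 5.1 applies. ∎

## 7 Discussion

The results separate two ways of combining gene-specific and pathway-specific shrinkage. If a gene variance multiplies the sum of the pathway weights, the pathways interact, and the interaction can encode a cryptographic problem. If the variances add, it cannot. The additive model still allows gene-specific shrinkage, since each gene may be given a pathway of its own. Theorem 6.1 also holds for every $\alpha$, including small values that favour few active pathways.

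The lower bounds concern constructed pathway systems and designs with highly correlated blocks. They rule out a general guarantee, even for data generated by the model. They do not show that a particular pathway database is hard. We do not know what happens for orthogonal designs, or when each gene lies in at most two pathways.

The degree in Theorem 6.1 is not explicit and is likely to be very large, so that theorem is a statement about complexity and not a practical algorithm. It controls an average over pairs. Extending it to pathways of unbounded size, and to an unknown intercept and noise level, remains open.

## Appendix A: The Likelihood Ratio under the NEG Prior

All constants here depend only on $a$. The variable $\xi=\sqrt W\,\mathrm N(0,1)$ has a density of exact order $(1+|x|)^{-2a-1}$.

This order is preserved under convolution with the law of $c\xi$, uniformly for $0<c\le1$. For the lower bound, restrict to $|c\xi|\le1$. For the upper bound with $|x|>1$, split according to whether $|c\xi|\le|x|/2$. On the complementary range, the density of $c\xi$ is $O(|x|^{-2a-1})$. For $|x|\le1$, use that convolution does not increase the supremum.

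Let $\bar u$ be the largest of the eight values $u_\omega$ of a check. Take the maximizing word and flip the coordinate that contributes least. This shows that each parity class contains a word with $u_\omega\ge2\bar u/3$.

For either class, $\sum_\omega\sqrt{u_\omega/\bar u}\,\xi_\omega$ therefore has a density of exact order $(1+|x|)^{-2a-1}$. The ratio of the two densities lies between constants $C^{-1}$ and $C$. Rescaling and adding the same noise preserve this bound. A check has $2N$ blocks, so $C^{-2N}\le f_1/f_0\le C^{2N}$. ∎

## Appendix B: Proof of Equation (6)

Put $k=4m$. The density of $\zeta_0$ has exact order $(1+w^2)^{-2}$ and is entire of exponential type 2. Its characteristic function is therefore $C^2$ and, by the Paley–Wiener theorem, compactly supported. Let $\chi$ be the characteristic function of a block $\zeta_i$, and let $\nu$ be the law of $x_i+\zeta_i$. The density of $\nu$ is at least a constant times $\prod_{l\le k}(1+w_l^2)^{-2}$.

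For $z\in[0,1]$ define $T_z:L^2(\nu)\to L^2(\mu)$ by

$$T_zh(x)=\mathsf E\,h(zx+R_i+\zeta_i),$$

with $R_i$ as in (5). At $z=0$ we take $R_i\sim\mu$, and at $z=1$ we take $R_i=0$. The kernel $t_z(x,w)$ of $T_z$ is the inverse Fourier transform of

$$a_z(x,\xi)=e^{iz\xi\cdot x}\,\chi(\xi)\,\hat\mu(\xi)/\hat\mu(z\xi).$$

Since $\chi$ has compact support, this expression is analytic in $z$ in a complex neighbourhood of $[0,1]$. By Plancherel's theorem, the squared Hilbert–Schmidt norm of $T_z$ is at most

$$C\int\Big\|\prod_{l\le k}(1-\partial_{\xi_l}^2)\,a_z(x,\cdot)\Big\|_{L^2(d\xi)}^2\mu(dx)\le C'\int(1+|x|)^{4k}e^{C'|\mathrm{Im}\,z||x|}\mu(dx).$$

This is bounded for small $|\mathrm{Im}\,z|$. Thus $T_z$ extends to an analytic family of compact operators.

The identities $T_z1=1$ and $\int T_zh\,d\mu=\int h\,d\nu$ hold on $[0,1]$ by (5), and extend analytically. For $z\in[0,1]$, the norm of $T_z$ on centred functions is less than one. Otherwise compactness would give a nonzero centred $h$ with equality in Jensen's inequality. Since $\zeta_i$ has a positive density, such an $h$ would be constant, which is impossible.

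By continuity, there is an open rectangle $\Omega\supset[0,1]$ on which this norm stays at most one. Since $T_z$ respects the orthogonal decomposition into constants and centred functions, $\|T_z\|\le1$ on $\Omega$. Consequently $\|T_z^{\otimes Q}\|\le1$ there for every $Q$.

Let $h(Aw)=\mathsf E[f(x_i)\mid A(x+\zeta)=Aw]$, and put $F_z=T_z^{\otimes Q}(h\circ A)$. This is analytic on $\Omega$, with $\|F_z\|_2\le1$. For $z\in[0,1]$,

$$F_z(x)=\mathsf E\,h\big(zAx+A(R+\zeta)\big)$$

is a function of $Ax$. Such functions form a closed subspace, which therefore contains the Taylor coefficients of $F_z$ at zero.

The formula for $a_z$ shows that the $l$-th coefficient is also a polynomial in $x$ of total degree at most $l$. Because $\mu$ has a positive density, this polynomial is constant along $\ker A$. It is thus a polynomial in $Ax$ of degree at most $l$.

Let $\tau$ map the unit disc conformally onto $\Omega$, with $\tau(0)=0$ and $\tau(y_0)=1$. Write $F_{\tau(y)}=\sum_lH_ly^l$. Each $H_l$ is a linear combination of the Taylor coefficients of order at most $l$, and $\|H_l\|_2\le1$ by Cauchy's estimate. Hence

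$$\Big\|F_1-\sum_{l\le d}H_ly_0^l\Big\|_2\le\frac{|y_0|^{d+1}}{1-|y_0|},$$

where $y_0$ depends only on $\mu$ and $\lambda$. Finally, Jensen's inequality gives $\|f(x_i)-F_1\|_2\le\|f(x_i)-h(A(x+\zeta))\|_2$. Taking real parts and $d$ large proves (6). ∎

## Appendix C: Proof of Equation (7)

Fix $\epsilon>0$. As $z\to1$ in (5), $x_i-x_i'\to0$ in probability, and both vectors have law $\mu$. So we can fix $z<1$ with $\|f(x_i)-f(x_i')\|_2\le\epsilon$.

We first show that the functions $\mathsf E[o(U_i)\mid x_i]$, for square integrable $o$, are dense in $L^2(\mu)$. For one pathway contribution, a vector $\xi$ and $t_0>0$, consider the product over its marked terms with $t_l>t_0$,

$$\prod_l\Big[1+\frac{e^{i\sqrt{t_l}\,\xi\cdot g_l}-1}{\pi(t_l)}\Big].$$

It has a Poisson number of bounded factors, so it is square integrable. Averaging over the marks gives $\exp(i\xi\cdot\sum_{t_l>t_0}\sqrt{t_l}\,g_l)$. As $t_0\to0$, this tends in $L^2$ to the corresponding exponential of the whole contribution.

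For the normal coordinates $g$, the variable $\exp(i\xi\cdot g''/\sqrt{1-z^2})$ has conditional mean proportional to $e^{i\xi\cdot g}$. Multiplying these independent factors shows that every $e^{i\xi\cdot x_i}$ lies in the closure. These exponentials span a dense subspace, which proves the claim.

We may therefore choose $o_i=o(U_i)$ taking finitely many real values, with $|o_i|\le C_0$, such that $\tilde f(x_i)=\mathsf E(o_i\mid x_i)$ is within $\epsilon$ of $f(x_i)$ in $L^2$.

Put $w=x+\zeta$. Given $U$, observing $Aw$ is equivalent to observing $A(x'+\zeta/z)$, and $U$ is independent of $(x',\zeta)$. Since $x'$ has the same law as $x$,

$$\mathrm{err}\big(f\mid A(x+\zeta/z)\big)\le\mathrm{err}(\tilde f\mid Aw,U)+2\epsilon.\tag{8}$$

Write $o_{<i}=(o_1,\dots,o_{i-1})$. Conditioning on $(Aw,U)$ is at least as informative as conditioning on $(Aw,o_{<i})$. Given any function of $(x,\zeta,o_{<i})$, the variables $\tilde f(x_i)$ and $o_i$ have the same conditional mean. By Pinsker's inequality, adding $Ax$ to $(Aw,o_{<i})$ changes this conditional mean by at most $2C_0^2\,I(o_i;Ax\mid Aw,o_{<i})$ in mean square. Pythagoras' theorem and the chain rule now give

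$$\mathrm{err}(\tilde f\mid Aw,U)^2\le\mathrm{err}(\tilde f\mid Ax)^2+\frac{2C_0^2}{Q}\,I(o;Ax\mid Aw).$$

Since $Ax=Aw-A\zeta$ and the blocks are independent,

$$I(o;Ax\mid Aw)\le I(\zeta;o,w)=Q\,\big[h(x_1+\zeta_1\mid o_1)-h(x_1\mid o_1)\big],$$

where $h$ now denotes differential entropy. Each of the finitely many conditional laws of $x_1$ has finite entropy and variance. Entropy is upper semicontinuous under weak convergence with convergent second moments, because relative entropy to a normal law is lower semicontinuous. So the bracket tends to zero as $\lambda\to0$, independently of $A$ and $Q$.

For small $\lambda$, the right side of (8) is therefore at most $\mathrm{err}(f\mid Ax)+4\epsilon$. This is (7), with $\epsilon=\varepsilon'/4$ and noise scale $\lambda/z$. ∎
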